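# Learning the change rate of a two-state environment from changes of mind

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer in a noisy, changing world cannot see the changepoints, but it does know when it has changed its own mind. Radillo et al. (2017) proposed a plasticity rule that estimates the change rate by counting these reversals, and derived it for noiseless observations. We ask what reversals reveal about the rate when there is noise. We consider two states with a symmetric change rate, Gaussian observations of known reliability, and an estimate confined to a compact interval of positive values around the true rate. We prove that counting overestimates the rate at every signal-to-noise ratio. When the same evidence is delivered in ever smaller pieces, the long-run accuracy of the counting observer falls to chance. Multiplying each update by the observer's confidence removes the bias exactly: the estimate then converges almost surely to the true rate from any initial value. In continuous time, with a suitable learning gain, its asymptotic variance is less than four times the Cramér–Rao bound at every noise level. The constant four is sharp for this rule.

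## 1 Introduction

An animal that tracks a changing feature of its surroundings must decide how long to trust what it has seen. The best choice depends on how often the feature changes, and both humans and rats adjust their integration time accordingly (Glaze et al., 2015; Piet et al., 2018). When the change rate is known, the optimal strategy is a leaky accumulator with one variable (Wonham, 1964; Veliz-Cuba et al., 2016). When it is unknown, an ideal observer maintains a distribution over changepoint counts, whose size grows with time (Wilson et al., 2010; Radillo et al., 2017).

Radillo et al. (2017) reduced this computation to a circuit of two neural populations, in which a synaptic weight stores the estimated rate. The weight increases whenever the populations exchange dominance, and decays otherwise. Thus the circuit counts its own changes of mind in place of the changes in the environment. The two counts agree in the noise-free limit used in the derivation. With noise, the authors expected some loss, and their simulations showed a slight decline in performance over time.

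Here we ask whether the change rate can be recovered from changes of mind at all when observations are noisy. The difficulty is feedback. Noise produces spurious reversals, which raise the estimated rate. This shortens the observer's memory and invites further reversals.

Related problems have been studied for hidden Markov models. Treating decoded states as true states is known to bias parameter estimates. Lember and Koloydenko (2008) restored the true parameter as a fixed point of one such scheme, using a correction computed from the limiting statistics of the decoder. Online expectation–maximization and recursive maximum likelihood instead run auxiliary filters alongside the belief (Mongillo and Deneve, 2008; Cappé, 2011). General results for these methods identify possible limits, or give convergence to stationary points of the likelihood (Cappé, 2011; Tadić, 2010; Surace and Pfister, 2019). Efficient estimators of a switching rate are also known. They maximize the likelihood of the whole record (Chigansky, 2009), or refine a preliminary moment estimate with a derivative filter (Khasminskii and Kutoyants, 2018). None of these results covers an observer that has only a belief and a weight, and learns from its own reversals.

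We answer the question for a symmetric two-state environment with Gaussian observations of known reliability, and a weight kept between positive bounds that enclose the true rate. Weighting each update by confidence makes the rule converge to the true rate from every initial value, at every noise level (Theorem 1). Without this factor the rate is always overestimated, and weak observations drive the observer to discard nearly all of its memory (Theorem 2). In continuous time the weighted rule, with a suitable gain, loses less than a factor of four in asymptotic variance relative to maximum likelihood (Theorem 3).

That the true rate is a fixed point of the weighted rule follows from a discrete form of Tanaka's formula. Similar martingale identities have been used to tune Kalman filters (Mehra, 1970) and to test whether beliefs move too much (Augenblick and Rabin, 2021). The main step here is to control the observer away from the fixed point.

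## 2 Evidence accumulation for an assumed transition rate

The state $H_n\in\{+1,-1\}$ starts from the uniform distribution, and switches with probability $\epsilon\in(0,1/2)$ at each step. Observations are conditionally independent and Gaussian, with a common variance. The signal-to-noise ratio $\sigma>0$ is the difference of the two means divided by the standard deviation. Given $H_n=h$, the log-likelihood ratio $\ell_n$ of the $n$th observation is normal with mean $h\sigma^2/2$ and variance $\sigma^2$. Its density is
$$
e^{h\ell/2}\kappa(\ell),\qquad \kappa(\ell)=\frac{1}{\sigma\sqrt{2\pi}}\,e^{-\ell^2/(2\sigma^2)-\sigma^2/8}. \tag{1}
$$

An observer who assumes the rate $w\in(0,1/2]$ starts from $y_0=0$ and updates its log odds by
$$
y_{n+1}=\hat y_n+\ell_{n+1},\qquad \hat y_n=\psi_w(y_n):=2\,\mathrm{artanh}\big[(1-2w)\tanh(y_n/2)\big]. \tag{2}
$$
We write $z_n=\tanh(y_n/2)$ for the *belief*, and $\hat z_n=(1-2w)z_n$ for the prediction of the next state. In the circuit of Radillo et al. (2017), $z_n$ is the difference $u^+-u^-$ of the population activities. If $w=\epsilon$, it is the conditional mean of $H_n$ given the observations, and the observer is ideal.

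The *choice* is $s_n=\mathrm{sgn}\,y_n$, with $s_0=1$, and the *confidence* is $c_n=|z_n|$. We set $R_{n+1}=1$ if $s_{n+1}\ne s_n$, which is a *change of mind*, and $R_{n+1}=0$ otherwise. Checking the two cases gives
$$
2c_{n+1}R_{n+1}=c_{n+1}-s_nz_{n+1}. \tag{3}
$$

We will use the elementary bounds
$$
|\psi_w|\le\ln\frac{1-w}{w},\qquad 0\le\partial_y\psi_w\le1-2w,\qquad |\partial_w\psi_w|\le\frac1{w(1-w)}. \tag{4}
$$
By the first bound, the transition density of the chain $X_n=(H_n,y_n)$ has a positive lower bound that does not depend on the starting point. Doeblin's theorem then gives a unique stationary law, approached geometrically in total variation. The convergence is uniform in the starting point, and in $w$ bounded away from zero.

## 3 Changes of mind at a fixed assumed rate

Throughout this section $w$ is fixed, and expectations refer to the stationary law unless stated otherwise.

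### 3.1 Overconfidence and underconfidence

We first show that an observer who underestimates the rate is overconfident at every level of belief, and that one who overestimates it is underconfident. Let $\mathcal C$ be the set of bounded, measurable, odd functions that are nonnegative on $(0,\infty)$.

**Lemma 1.** *For $g\in\mathcal C$, the quantities*
$$
\mathrm E[(H_n-z_n)g(y_n)]\qquad\text{and}\qquad \mathrm E[(H_{n+1}-\hat z_n)g(y_n)]
$$
*are nonpositive if $w\le\epsilon$, and nonnegative if $w\ge\epsilon$. The second is nonzero if $w\neq\epsilon$ and $g>0$ on $(0,\infty)$.*

*Proof.* We follow the chain from $y_0=0$, where the first quantity vanishes. Averaging over the next switch gives
$$
\mathrm E[(H_{n+1}-\hat z_n)g(y_n)]=(1-2\epsilon)\,\mathrm E[(H_n-z_n)g(y_n)]+2(w-\epsilon)\,\mathrm E[z_ng(y_n)]. \tag{5}
$$
Since $z_ng(y_n)\ge0$, the claimed sign passes from the first quantity to the second.

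Next we average over the observation. For $h=\pm1$ we have $(h-\tanh(y/2))e^{hy/2}=h/\cosh(y/2)$. Using this identity at $y_{n+1}$ and at $\hat y_n$, Eq. (1) gives, for any bounded $g$,
$$
\mathrm E[(H_{n+1}-z_{n+1})g(y_{n+1})\mid H_{n+1},y_n]=(H_{n+1}-\hat z_n)\,Tg(\hat y_n), \tag{6}
$$
where
$$
Tg(x)=\cosh(x/2)\int_{\mathbb R}\frac{g(y)}{\cosh(y/2)}\,\kappa(y-x)\,dy .
$$
For odd $g$ the integral can be taken over $y>0$, with the kernel $\kappa(y-x)-\kappa(y+x)$. This kernel is odd in $x$ and positive for $x,y>0$. As $\psi_w$ is bounded, $g\in\mathcal C$ therefore implies $Tg\circ\psi_w\in\mathcal C$. By Eq. (6), the sign passes from the second quantity at time $n$ to the first at time $n+1$.

By induction the signs hold at all times, and convergence in total variation carries them to the stationary law. Under that law $y_n$ has a density, so the last term of Eq. (5) gives the strict inequality. ∎

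### 3.2 Changes of mind weighted by confidence

**Proposition 1.** *The function $F(w)=\mathrm E[c_{n+1}(R_{n+1}-w)]$ is positive for $w<\epsilon$, zero at $w=\epsilon$, and negative for $w>\epsilon$.*

*Proof.* Taking $g\equiv1$ in Eq. (6) shows that
$$
\mathrm E[z_{n+1}-\hat z_n\mid H_{n+1},y_n]=(H_{n+1}-\hat z_n)\,\chi(\hat y_n),\qquad \chi:=1-T1. \tag{7}
$$
The function $\chi$ is even. It is also positive: by Eq. (7), $2\chi$ is the increase in the mean of $z_{n+1}$ when $H_{n+1}$ is changed from $-1$ to $+1$, and this change shifts $\ell_{n+1}$ up by $\sigma^2$.

Now use Eq. (3), the equality $\mathrm Ec_{n+1}=\mathrm Ec_n$, and $s_n\hat z_n=(1-2w)c_n$. These give
$$
F(w)=-\tfrac12\,\mathrm E[s_n(z_{n+1}-\hat z_n)]=-\tfrac12\,\mathrm E[(H_{n+1}-\hat z_n)\,s_n\,\chi(\hat y_n)].
$$
Lemma 1 with $g(y)=\mathrm{sgn}(y)\chi(\psi_w(y))$ completes the proof. ∎

In particular, the ideal observer satisfies
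$$
\epsilon=\frac{\mathrm E[c_nR_n]}{\mathrm E[c_n]}. \tag{8}
$$
The change rate of the environment equals the confidence-weighted frequency of changes of mind. No other assumed rate reproduces itself in this way.

### 3.3 Unweighted changes of mind

Let $A(w)=\mathrm P(s_n=H_n)$ denote the stationary accuracy.

**Proposition 2.**

*(a) If $w\le\epsilon$, then $\mathrm E[R_n]>w$.*

*(b) For every $\eta\in(0,1/4)$ there is $\sigma_0(\eta)>0$ such that $\mathrm E[R_n]>w$ whenever $\sigma<\sigma_0(\eta)$ and $0<w\le1/2-\eta$, whatever the value of $\epsilon$.*

*(c) If $w\ge1/4$, then $A(w)\le1/2+\sigma/\sqrt{2\pi}$.*

We prove (a) here, and (b) and (c) in Appendix A.2.

*Proof of (a).* We compare the next step with the step the observer expects. Under $\tilde{\mathrm E}$, let $y_n$ keep its stationary law, but let $H_{n+1}$ have conditional mean $\hat z_n$. For any bounded function $f$ of $(y_n,y_{n+1})$,
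$$
\mathrm Ef-\tilde{\mathrm E}f=\mathrm E[(H_{n+1}-\hat z_n)g_f(y_n)],
$$
where $2g_f(y_n)=\mathrm E[f\mid y_n,H_{n+1}=1]-\mathrm E[f\mid y_n,H_{n+1}=-1]$.

For $f=1-R_{n+1}$ we have $g_f\in\mathcal C$, because a drift toward the current choice makes a reversal less likely. For $f=c_{n+1}$ we also have $g_f\in\mathcal C$. Indeed, $|x+\sigma^2/2|\ge|x-\sigma^2/2|$ for $x\ge0$, and the modulus of a Gaussian variable increases stochastically with the modulus of its mean. Lemma 1 therefore gives
$$
\mathrm ER_{n+1}\ge\tilde{\mathrm E}R_{n+1},\qquad \mathrm Ec_n=\mathrm Ec_{n+1}\le\tilde{\mathrm E}c_{n+1}.
$$
By Eqs. (3) and (7),
$$
\tilde{\mathrm E}[c_{n+1}R_{n+1}]=\tfrac12\big(\tilde{\mathrm E}c_{n+1}-(1-2w)\mathrm Ec_n\big)\ge w\,\tilde{\mathrm E}c_{n+1}.
$$

It remains to show that $c_{n+1}$ and $R_{n+1}$ have strictly negative covariance under $\tilde{\mathrm E}$, since then $\tilde{\mathrm E}R_{n+1}>w$. Given $y_n$, the density of $y_{n+1}$ is proportional to $\cosh(y/2)\kappa(y-\hat y_n)$. Given also $R_{n+1}$, the density of $|y_{n+1}|$ is thus proportional to
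$$
\cosh(y/2)\,\kappa(y)\,e^{\mp|\hat y_n|y/\sigma^2},\qquad y>0,
$$
with the minus sign when $R_{n+1}=1$. Let $c_*$ be the mean of $\tanh(y/2)$ when the exponential factor is omitted. It does not depend on $y_n$. Since $\hat y_n\neq0$ almost surely, the mean confidence is below $c_*$ after a reversal and above $c_*$ otherwise. The covariance is therefore negative. ∎

## 4 Learning the transition rate with plasticity

We now let the assumed rate evolve, and use $w_n$ in place of $w$ in Eq. (2). Fix bounds $0<w_-<\epsilon<w_+$, with $w_+=1/2$ in discrete time, and let $\Pi$ denote clipping to $[w_-,w_+]$. We study the updates
$$
w_{n+1}=\Pi\Big[w_n+\frac{G(w_n)}{n+1+\beta}\,U_{n+1}\Big]. \tag{9}
$$
Here $w_0\in[w_-,w_+]$, $\beta\ge0$, and the gain $G$ is any positive Lipschitz function. The two rules are
$$
U_{n+1}=R_{n+1}-w_n\quad\text{(counting)},\qquad U_{n+1}=c_{n+1}(R_{n+1}-w_n)\quad\text{(weighted)}.
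$$
With $G\equiv1$, and as long as the bounds are not reached, counting gives $w_n=(\beta w_0+\sum_{k\le n}R_k)/(n+\beta)$. This is the rule in Section 6 of Radillo et al. (2017), applied to the discrete update of Eq. (2).

The weight moves slowly, so it should follow the mean increments found in Section 3. To make this precise, let $U_{n+1}$ be any quantity determined by the current weight and the trajectory from time $n$ to time $n+1$. Let $h_k(w,x)$ be the mean of $U_k$ when the weight is frozen at $w$ and $X_0=x$. We call $U$ *regular with mean $F$* if the second moment of $U_1$ is bounded uniformly in $w$ and $x$, and
$$
|h_k(w,x)-F(w)|\le C\theta^k,\qquad |h_k(w,x)-h_k(w',x)|\le Ck\,|w-w'| \tag{10}
$$
for some $\theta<1$ and all $k\geq 1$, all $x$, and all $w,w'\in[w_-,w_+]$. Here and below, $C$ is a constant whose value may change.

**Lemma 2.** *The mean of a regular quantity is continuous. If Eq. (9) is driven by a regular $U$ with mean $F$, then the following hold almost surely.*

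*(a) If $F>0$ on $[w_-,v]$ with $v<w_+$, then $\liminf w_n\ge v$. If $F<0$ on $[v,w_+]$ with $v>w_-$, then $\limsup w_n\le v$.*

*(b) If $\bar U$ is regular with mean $\bar F$, then $n^{-1}\sum_{k<n}(\bar U_{k+1}-\bar F(w_k))\to0$.*

The proof is in Appendix A.1. Every bounded function of $(w,X_n,X_{n+1})$ that is uniformly Lipschitz in $w$ is regular. The first bound in Eq. (10) follows from Doeblin's theorem. The second holds because, by Eq. (4), the one-step kernel is Lipschitz in $w$ in total variation. This covers both rules and the indicator of a correct choice.

**Theorem 1.** *For every $\sigma>0$ and every initial weight, the weighted rule satisfies $w_n\to\epsilon$ almost surely. The fraction of correct choices converges almost surely to $A(\epsilon)$, the accuracy of the ideal observer who knows the rate.*

*Proof.* By Proposition 1, Lemma 2(a) applies on both sides with $v$ arbitrarily close to $\epsilon$. The second claim follows from Lemma 2(b) and the continuity of $A$. ∎

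**Theorem 2.** *For every $\sigma>0$ and every initial weight, the counting rule satisfies $\liminf w_n>\epsilon$ almost surely. If $\eta\in(0,1/4)$ and $\sigma<\sigma_0(\eta)$, then almost surely*
$$
\liminf_{n\to\infty}w_n\ge\frac12-\eta,\qquad \limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf 1\{s_k=H_k\}\le\frac12+\frac{\sigma}{\sqrt{2\pi}} .
$$
*The threshold $\sigma_0(\eta)$ does not depend on $\epsilon$, $w_-$, $\beta$ or $G$.*

*Proof.* By Proposition 2(a) and continuity, the mean increment is positive on $[w_-,v]$ for some $v\in(\epsilon,1/2)$. For $\sigma<\sigma_0(\eta)$ it is positive up to $1/2-\eta$, by Proposition 2(b). Lemma 2(a) gives both bounds on $w_n$. In the second case $w_n\ge1/4$ eventually, so Lemma 2(b) and Proposition 2(c) give the bound on accuracy. ∎

To interpret Theorem 2, sample a fixed stream of evidence at intervals $\Delta t$. In suitable time units, $\sigma^2=2\Delta t$ and $\epsilon=\lambda\Delta t$ for a fixed $\lambda>0$. As $\Delta t\to0$, the long-run accuracy of the counting observer tends to at most $1/2$, however easy the task.

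The accuracy of the weighted observer stays above chance. By Theorem 1, it does at least as well as the sign of the evidence summed over a window of duration $\tau$. In the limit that sign is correct with probability at least $e^{-\lambda\tau}\Phi(\sqrt{\tau/2})$, where $\Phi$ is the normal distribution function. This exceeds $1/2$ for small $\tau$.

## 5 Continuum model and the efficiency of learning

We next ask how much information the weighted rule loses. We work directly with the continuum model of Veliz-Cuba et al. (2016). The state $H_t$ switches at rate $\epsilon>0$, and
$$
dY_t=H_t\,dt+\sqrt2\,dW_t,\qquad dy_t=dY_t-2w\sinh y_t\,dt,\qquad y_0=0, \tag{11}
$$
where $W$ is a Wiener process independent of $H$. Time has been scaled by the strength of the evidence, so small $\epsilon$ means an easy task. By Itô's formula,
$$
dz_t=-2wz_t\,dt+\tfrac12(1-z_t^2)(dY_t-z_t\,dt).
$$

**The learning rule.** The belief now crosses zero infinitely often, but the weighted count stays finite. Let $L$ be the local time of $z$ at zero, defined by Tanaka's formula $dc_t=s_t\,dz_t+dL_t$. Summing Eq. (3) over a grid shows that the confidence-weighted count of reversals converges in probability to $L/2$ as the grid is refined.

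We hold the weight at $w_n$ during $[n,n+1)$, and apply Eq. (9) with any bounds $0<w_-<\epsilon<w_+<\infty$ and
$$
U_{n+1}=\tfrac12(L_{n+1}-L_n)-w_n\int_n^{n+1}c_t\,dt=\tfrac12(c_{n+1}-c_n)-\tfrac14\int_n^{n+1}b(z_t)(dY_t-z_t\,dt), \tag{12}
$$
where $b(z)=\mathrm{sgn}(z)(1-z^2)$.

**Stationary statistics.** We need the stationary law for a frozen weight, which Barendregt et al. (2019) computed numerically. This calculation and the one in Appendix A.5 are auxiliary. They are included to keep the proof self-contained, and no priority is claimed for them.

Set $p_h(y)=(e^{hy}+\epsilon/w)e^{-2w\cosh y}$ for $h=\pm1$. The probability flux is
$$
(h-2w\sinh y)p_h-p_h'=h(\epsilon/w)e^{-2w\cosh y},
$$
and its derivative equals $\epsilon(p_{-h}-p_h)$. Thus the normalized $p$ annihilates the generator on smooth, compactly supported functions. By Echeverría's theorem, such a law is the marginal of a stationary solution of the martingale problem (Ethier and Kurtz, 1986, Theorem 4.9.17). Since Eq. (11) has unique solutions, the law is invariant.

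In terms of $z$, it is
$$
\mathrm P(H=h,\ z\in dz)=\frac{1+hz+\alpha(1-z^2)}{2\,[1+\alpha(1-M_2)]}\,\mu_w(dz),\qquad \alpha=\frac{\epsilon-w}{2w}>-\frac12 . \tag{13}
$$
Here $\mu_w$ is the probability measure on $(-1,1)$ with density proportional to $(1-z^2)^{-2}e^{-4w/(1-z^2)}$. We write $\langle\cdot\rangle$ for averages under $\mu_w$, and $M_k=M_k(w)=\langle|z|^k\rangle$.

Integration by parts gives $\langle(1-z^2)^2g'\rangle=8w\langle zg\rangle$. With $g=z$, $z|z|$ and $z^3$, we obtain
$$
1-2M_2+M_4=8wM_2,\qquad \langle|z|(1-z^2)^2\rangle=4wM_3,\qquad 3(M_2-2M_4+M_6)=8wM_4. \tag{14}
$$
By Eqs. (12)–(14), the mean increment is
$$
F(w)=-\tfrac14\,\mathrm E[b(z)(H-z)]=\frac{(\epsilon-w)\,M_3(w)}{2\,[1+\alpha(1-M_2(w))]}. \tag{15}
$$

**Confidence is the only possible gate.** Suppose that $c_t$ in the decay term of Eq. (12) is replaced by $f(c_t)$, for a fixed bounded measurable $f$. If the true rate is to be a fixed point for every $\epsilon$ in an open interval, then $\langle f(|z|)-|z|\rangle=0$ for all $w$ in that interval. Up to normalization this is a Laplace transform in the variable $4/(1-z^2)$, so $f(c)=c$ almost everywhere. In particular, no constant ratio of potentiation to depression works.

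**Comparison with maximum likelihood.** Let $I(\epsilon)$ be the Fisher information about $\epsilon$ per unit time in the whole record $Y$. The Cramér–Rao variance $1/I(\epsilon)$ is attained asymptotically by maximum likelihood (Chigansky, 2009).

**Theorem 3.** *The rule given by Eqs. (9), (11) and (12) satisfies $w_n\to\epsilon$ almost surely. With the gain $G(w)=2/M_3(w)$, the variable $\sqrt n\,(w_n-\epsilon)$ converges in law to a centered normal variable with variance*
$$
V(\epsilon)=\frac{4\epsilon\,M_2(\epsilon)}{M_3(\epsilon)^2}.
$$
*For every $\epsilon>0$ we have $V(\epsilon)I(\epsilon)<4$. The product tends to $4$ as $\epsilon\to0$, and to $\pi$ as $\epsilon\to\infty$.*

*Proof.* Appendix A.3 shows that $U$ is regular, so convergence follows from Eq. (15) and Lemma 2. Asymptotic normality is proved in Appendix A.4. Appendix A.5 gives
$$
VI=\frac{2M_2(M_2^2+M_4)}{M_3^2}, \tag{16}
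$$
and Appendix A.6 bounds this ratio and finds its limits. ∎

The gain depends only on the current weight, so the observer does not need to know $\epsilon$ to use it.

## 6 Discussion

In the symmetric two-state model with Gaussian noise, changes of mind suffice to learn the change rate, provided they are weighted by confidence. Reversals tend to leave the observer less certain than usual, and a raw count gives them too much weight. When single observations are weak, this error feeds on itself until almost no evidence is retained. This may explain the decline in performance seen by Radillo et al. (2017), although our results concern long times and do not describe the transient in their simulations.

The repair adds no dynamical variable to the discrete-time circuit. Both potentiation and depression are multiplied by $|u^+-u^-|$, which the circuit already represents. The two rules also make different predictions. If the same evidence is sampled at ever higher rates, a counting observer eventually performs at chance, while a weighted observer remains asymptotically ideal.

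Several assumptions remain. The observer knows the reliability of its observations, and the weight has hard bounds. The variance bound is proved only for the continuum model. Lemma 1 uses that $\kappa$ decreases away from zero, so its proof does not cover evidence that arrives in pulses of fixed size.

Eq. (8) does extend to $N$ symmetric states with total change probability $\epsilon$. If $\pi_n$ is the stationary ideal posterior and $s_n$ its most likely state, the tower property gives
$$
\mathrm E[\pi_{n+1}(s_{n+1})-\pi_{n+1}(s_n)]=\frac{N\epsilon}{N-1}\,\mathrm E\Big[\pi_n(s_n)-\frac1N\Big].
$$
We have not proved convergence of the corresponding rule for $N>2$, or for asymmetric rates.

## Appendix

### A.1 Averaging over the belief

We prove Lemma 2 by the Poisson equation method (Benveniste et al., 1990). For a regular quantity $\bar U$ with mean $\bar F$, define
$$
\phi(w,x)=\sum_{k\ge1}\big(h_k(w,x)-\bar F(w)\big).
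$$
This function is bounded. Using the second bound of Eq. (10) for $k$ up to a multiple of $\ln(1/|w-w'|)$, and the first beyond that, shows that $\bar F$ and $\phi$ are Hölder continuous in $w$ with exponent $3/4$, uniformly in $x$.

By the Markov property,
$$
\Delta_{n+1}=\bar U_{n+1}-\bar F(w_n)+\phi(w_n,X_{n+1})-\phi(w_n,X_n)
$$
is a martingale difference with bounded variance. Let $r_{n+1}=\phi(w_{n+1},X_{n+1})-\phi(w_n,X_{n+1})$. Since $\mathrm E|w_{n+1}-w_n|\le C/(n+1)$, we have $\mathrm E|r_n|\le Cn^{-3/4}$. Hence $\sum n^{-1/3}|r_n|$ and $\sum n^{-2/3}\Delta_n$ converge almost surely. Telescoping and Kronecker's lemma give
$$
S_n:=\sum_{k<n}\big(\bar U_{k+1}-\bar F(w_k)\big)=\sum_{k\le n}\Delta_k+o(n^{1/3})=o(n^{2/3}). \tag{17}
$$
This proves (b).

For (a), take $\bar U_{n+1}=G(w_n)U_{n+1}$, which is regular with mean $\bar F=GF$. Put $\gamma_n=1/(n+1+\beta)$. By Eq. (17) and summation by parts, $\sum\gamma_n(\bar U_{n+1}-\bar F(w_n))$ converges. In particular, the steps $\gamma_n\bar U_{n+1}$ tend to zero.

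Suppose $\bar F\ge a>0$ on $[w_-,v]$. For large $k$ with $w_k\le v$, clipping can only raise the weight. If $w_k\le v$ for all $m\le k<n$, it follows that
$$
w_n\ge w_m+a\sum_{m\le k<n}\gamma_k-o(1),
$$
where the error tends to zero as $m\to\infty$, uniformly in $n$. Every stay below $v$ therefore ends. Late stays begin within $o(1)$ of $v$, and so remain within $o(1)$ of $v$. Thus $\liminf w_n\ge v$. The other case is symmetric. ∎

### A.2 Weak observations

**Proof of Proposition 2(b).** Let $q_n=e^{-|y_n|}$ be the odds against the current choice. Eq. (2) gives
$$
e^{-|\hat y_n|}-q_n=\frac{w(1-q_n^2)}{1-w+wq_n}\ge w(1-q_n^2).
$$
Given $y_n$ and $H_{n+1}$, the mean of $e^{-s_n\ell_{n+1}}$ is $1$ or $e^{\sigma^2}$, and hence at least $1$. Also,
$$
e^{-|\hat y_n|}e^{-s_n\ell_{n+1}}=e^{-s_ny_{n+1}}=q_{n+1}+2R_{n+1}\sinh|y_{n+1}|.
$$
Taking stationary means, we find
$$
w\,\mathrm E[1-q_n^2]\le2\,\mathrm E[R_{n+1}\sinh|y_{n+1}|]. \tag{18}
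$$

Given $y_n$ and $H_{n+1}$, the variable $-s_ny_{n+1}$ is normal with variance $\sigma^2$ and mean at most $\sigma^2/2$. A reversal occurs when it is positive, and its law conditioned on being positive increases stochastically with its mean. With $\Lambda\sim N(\sigma^2/2,\sigma^2)$, the right side of Eq. (18) is therefore at most
$$
2\,\mathrm E[\sinh\Lambda\mid\Lambda>0]\;\mathrm ER_{n+1}=2\sigma\sqrt{2/\pi}\,(1+o(1))\,\mathrm ER_{n+1}\qquad(\sigma\to0).
$$
It now suffices to show that, uniformly in $\epsilon$ and $w\le1/2-\eta$,
$$
\liminf_{\sigma\to0}\frac{\mathrm E[1-q_{n+2}^2]}{2\sigma}\ge\sqrt{1+4\eta^2}\,\sqrt{2/\pi}. \tag{19}
$$

We prove this conditionally on $(y_n,H_{n+1},H_{n+2})$, uniformly in their values. Under this conditioning,
$$
y_{n+2}=\psi_w(x+\sigma Z_1)\pm\sigma^2/2+\sigma Z_2
$$
for a constant $x$ and independent standard normal $Z_1,Z_2$. Any sequence of parameters with $\sigma\to0$ has a subsequence along which $1-2w\to\rho\in[2\eta,1]$ and $x/\sigma\to a\in[-\infty,\infty]$.

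If $a$ is finite, then $y_{n+2}/\sigma\to\rho(a+Z_1)+Z_2$, whose mean modulus is at least $\sqrt{1+\rho^2}\sqrt{2/\pi}$. If $a$ is infinite, then $|y_{n+2}|/\sigma\to\infty$, because $|\psi_w(y)|\ge4\eta\tanh(|y|/2)$. In both cases Fatou's lemma gives Eq. (19). ∎

**Proof of Proposition 2(c).** Let $y_n^0$ solve Eq. (2) with $\ell_n$ replaced by its noise part $\ell_n-H_n\sigma^2/2$. For $w\ge1/4$ the map $\psi_w$ has Lipschitz constant at most $1/2$, so $|y_n-y_n^0|\le\sigma^2$. For $n\geq1$, the variable $y_n^0$ is symmetric and independent of $H_n$, and its density is at most $1/(\sigma\sqrt{2\pi})$. Hence
$$
\mathrm P(s_n=H_n)\le\mathrm P(H_ny_n^0>-\sigma^2)\le\tfrac12+\sigma/\sqrt{2\pi}.
$$
Letting $n\to\infty$ proves the claim. ∎

### A.3 Regularity in continuous time

The difference $y-Y$ solves an ordinary differential equation with a locally Lipschitz, restoring vector field. Eq. (11) thus has a unique global solution for every continuous $Y$.

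Let $y$ and $y'$ be solutions driven by the same $Y$, with piecewise constant weights $w,w'\ge w_-$. Suppose $a=\ln(w/w')$ satisfies $|a|\le\delta$ at all times. With $D=y-y'$ and $m=(y+y')/2$,
$$
\dot D=-2\sqrt{ww'}\Big[e^{m}\sinh\frac{D+a}2+e^{-m}\sinh\frac{D-a}2\Big].
$$
While $|D|>\delta$, the modulus $|D|$ therefore decreases at rate at least $4w_-\sinh((|D|-\delta)/2)$. Equivalently, $\ln\tanh((|D|-\delta)/4)$ decreases at rate at least $2w_-$. By subadditivity of $\tanh$,
$$
|z_t-z_t'|\le2\tanh\frac{|D_t|}4\le\frac\delta2+2e^{-2w_-t}\tanh\frac{|D_0|}4 . \tag{20}
$$

The drift and diffusion coefficients of $z$ are bounded. Tanaka's formula thus bounds its expected local time over a unit interval, uniformly in the level and the starting point. The diffusion coefficient is bounded below near zero, so the occupation formula gives
$$
\mathrm E\int_n^{n+1}\mathbf 1\{|z_t|\le\eta\}\,dt\le C\eta\qquad(\eta>0).
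$$
Moreover, $|b(z)-b(z')|\le2|z-z'|+2\cdot\mathbf 1\{|z|\le|z-z'|\}$. Let $E_\eta$ be the event that $|z_t-z_t'|>\eta$ for some $t\in[n,n+1]$. The second form of Eq. (12) and Itô's isometry now give
$$
|\mathrm EU_{n+1}-\mathrm EU'_{n+1}|+\mathrm E(U_{n+1}-U'_{n+1})^2\le C\big(\eta+\mathrm P(E_\eta)\big). \tag{21}
$$

The same form shows that $U_1$ has a uniformly bounded second moment. The increments $U_k$ are unchanged when $H$, $Y$ and $y$ all change sign, so any two starting points can be compared using the same $H_0$. Eqs. (20) and (21) then give
$$
|h_k(w,x)-h_k(w,x')|\le Ce^{-2w_-k},\qquad |h_k(w,x)-h_k(w',x)|\le C|w-w'|.
$$
Averaging over $x'$ in the stationary law proves Eq. (10). The same two equations show that $\phi(w,H,y)$ is Lipschitz in $y$, uniformly in $w$. ∎

### A.4 Asymptotic normality

Let $G=2/M_3$ and $e_n=w_n-\epsilon$. By Eq. (15), $G(w_n)F(w_n)=-e_n+O(e_n^2)$. Almost surely $e_n\to0$ and the steps tend to zero, so clipping eventually stops. Multiplying Eq. (9) by $n+1+\beta$ and summing gives
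$$
(n+\beta)e_n=S_n+O\Big(1+\sum_{k<n}e_k^2\Big),
$$
where $S_n$ is defined by Eq. (17) with $\bar U=GU$.

Let $B_n=\max_{k\le n}k^{1/3}|e_k|$. Since $e_k\to0$, the last sum is at most $O(1)+B_n\,o(n^{2/3})$. Thus $n^{1/3}|e_n|\le(1+B_n)\,o(1)$, which forces $B_n$ to be bounded. The sum is then $O(n^{1/3})$, and
$$
(n+\beta)e_n=\sum_{k\le n}\Delta_k+O(n^{1/3})\qquad\text{almost surely}.
$$

Let primes refer to the ideal observer driven by the same $Y$. Applying Eq. (20) from a late time shows that $y_t-y_t'\to0$ almost surely. By Eq. (21) and the continuity properties of $G$, $F$ and $\phi$, we get $\mathrm E(\Delta_n-\Delta_n')^2\to0$. These are martingale differences in a common filtration, so $n^{-1/2}\sum_{k\le n}(\Delta_k-\Delta'_k)\to0$ in mean square.

Finally, Eq. (12) gives
$$
\sum_{k\le n}\Delta_k'=-\frac{G(\epsilon)}4\int_0^nb(z_t')(dY_t-z_t'\,dt)+O(1).
$$
By the innovations theorem, $Y_t-\int_0^tz'_u\,du$ is $\sqrt2$ times a Wiener process in the filtration of the observations. Hence $z'$ is a one-dimensional diffusion with invariant law $\mu_\epsilon$. By its ergodic theorem and Eq. (14), the quadratic variation of the martingale above, divided by $n$, converges to
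$$
\tfrac18\,G(\epsilon)^2\langle(1-z^2)^2\rangle=G(\epsilon)^2\,\epsilon M_2=V(\epsilon).
$$
The martingale central limit theorem completes the proof. ∎

### A.5 The information bound

Let $z_t^w$ be the belief at the frozen weight $w$. The log-likelihood of the rate $w$ is $\frac12\int z^w\,dY-\frac14\int(z^w)^2dt$. Its derivative at $\epsilon$ is an integral against the innovations, so
$$
I(\epsilon)=\tfrac12\lim_{t\to\infty}\mathrm E\big[(\partial_wz_t^w|_{w=\epsilon})^2\big].
$$

Let $\xi$ and $\zeta$ be the first two derivatives of $y_t$ with respect to $\ln w$. They start at zero and satisfy
$$
\dot\xi=-2w\cosh y\,(\xi+\tanh y),\qquad \dot\zeta=-2w\cosh y\,\big(\zeta+2\xi+(1+\xi^2)\tanh y\big).
$$
Hence $|\xi|\le1$ and $|\zeta|\le4$, and the first-order expansion of $z_t^w$ in $w$ is uniform over paths and times.

By Eqs. (13) and (20), $\mathrm E(H_t-z_t^w)^2$ converges to
$$
\mathcal E(w,\epsilon)=\frac{1-M_2(w)+\alpha(1-M_4(w))}{1+\alpha(1-M_2(w))}.
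$$
Since $z_t^\epsilon$ is a conditional mean, $\mathrm E(H_t-z_t^w)^2-\mathrm E(H_t-z_t^\epsilon)^2=\mathrm E(z_t^w-z_t^\epsilon)^2$. It follows that the limit defining $I$ exists, and that
$$
\mathcal E(w,\epsilon)-\mathcal E(\epsilon,\epsilon)=2I(\epsilon)(w-\epsilon)^2+O(|w-\epsilon|^3).
$$
On the diagonal $w=\epsilon$ we thus have $\partial_w\mathcal E=0$ and $\partial_w\partial_\epsilon\mathcal E=-\partial_w^2\mathcal E=-4I$.

Let $J(w)$ be the value of $\partial_\epsilon\mathcal E$ on the diagonal. Direct differentiation and Eq. (14) give
$$
wJ=\tfrac12(2M_2-M_2^2-M_4)=\tfrac12(1-M_2^2)-4wM_2,\qquad \partial_\epsilon^2\mathcal E=-(1-M_2)J/w .
$$
Differentiating along the diagonal, we obtain $M_2'=-J$ and $J'=-4I-(1-M_2)J/w$. Differentiating the second expression for $wJ$ gives $J+wJ'=M_2J-4M_2+4wJ$. Eliminating $J'$,
$$
\epsilon I=M_2-\epsilon J=\tfrac12(M_2^2+M_4),
$$
which yields Eq. (16). ∎

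### A.6 The factor of four

By Eq. (16), we must show that
$$
2M_3^2>M_2^3+M_2M_4 . \tag{22}
$$
Eq. (14) with $w=\epsilon$ gives
$$
1+M_4=(2+8\epsilon)M_2,\qquad M_4\ge\frac{3M_2}{6+8\epsilon}. \tag{23}
$$

**The case $\epsilon\le1/2$.** Here Eq. (23) gives $1+0.3M_2\le6M_2$. The variable $Q=|z|/\sqrt{M_2}$ therefore satisfies $Q\le\sqrt{5.7}<1+\sqrt2$, and
$$
1-4Q^2+4Q^3-Q^4=(1-Q)^2(1+2Q-Q^2)>0
$$
almost surely. Since $\langle Q^2\rangle=1$, we conclude that
$$
2\langle Q^3\rangle^2\ge4\langle Q^3\rangle-2>1+\langle Q^4\rangle,
$$
which is Eq. (22).

**The case $\epsilon\ge1/2$.** Since $M_4\le M_2$, Eq. (23) gives $M_2\le1/(1+8\epsilon)$, and so
$$
\frac{M_4}{M_2^2}\ge\frac{3(1+8\epsilon)}{6+8\epsilon}\ge\frac32 .
$$
We use the following classical result (Karlin et al., 1961; Borell, 1973): if $f$ is integrable and log-concave on $[0,\infty)$, then $s\mapsto\Gamma(s+1)^{-1}\int_0^\infty u^sf(u)\,du$ is log-concave for $s\ge0$.

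Take $f(u)=(1-u)^{-2}e^{-4\epsilon/(1-u)}$ on $[0,1)$, and $f=0$ elsewhere. It is log-concave, because $(\ln f)''=2(1-u)^{-2}-8\epsilon(1-u)^{-3}<0$. The substitution $u=z^2$ shows that $M_k$ is proportional to $\int u^{(k-1)/2}f(u)\,du$. As $\Gamma(3/2)\Gamma(5/2)=3\pi/8$, we obtain
$$
2M_3^2\ge\frac{16}{3\pi}M_2M_4>\frac53M_2M_4\ge M_2M_4+M_2^3 .
$$

**The limits.** By Eq. (14), $\langle(1-z^2)^2\rangle\le8\epsilon$. Thus every $M_k\to1$ as $\epsilon\to0$, and $VI\to4$. As $\epsilon\to\infty$, Laplace's method shows that $(8\epsilon)^{k/2}M_k$ tends to the $k$th absolute moment of a standard normal variable. These moments are $1$, $\sqrt{8/\pi}$ and $3$ for $k=2,3,4$, so $VI\to\pi$. ∎
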